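# On the equivalence and orthogonality of tapered Gaussian random fields with general covariance functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariance tapering multiplies a covariance function by a compactly supported correlation function. Its usual fixed-domain justification is that the tapered and untapered Gaussian measures are equivalent, which has been verified for particular stationary models. We study this question for an arbitrary continuous, strictly positive definite covariance function $K$, stationary or not, on a bounded subset of $\mathbb R^d$ with nonempty interior. For $d\le3$ and isotropic tapers of Gevrey order less than $5/4$, either every taper gives an equivalent measure or none does. The first case occurs if and only if $|x-y|^2K(x,y)$ is Hilbert–Schmidt relative to $K$. For $d\ge4$, every taper gives an orthogonal measure, whatever $K$ is. For stationary fields with $d\le3$ the criterion is put in spectral form. When it holds, the tapered MLE of a microergodic scale parameter is strongly consistent and asymptotically normal for all designs, provided that the taper is smooth enough and its support is fixed or shrinks slowly enough.

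**AMS 2000 subject classifications:** Primary 62M30, 60G30; secondary 62E20, 60G15.

**Keywords and phrases:** Covariance tapering, equivalence of Gaussian measures, fixed-domain asymptotics, nonstationary random field, relative entropy, space-time covariance.

## 1. Introduction

Let $D\subset\mathbb R^d$ be a bounded set with nonempty interior, and let $K:D\times D\to\mathbb R$ be a continuous, strictly positive definite covariance function. These assumptions are in force throughout. Write $P_K$ for the law of a mean-zero Gaussian random field $X$ on $D$ with covariance function $K$. A *design* is a set of distinct points $x_1,\dots,x_n\in D$, and $R=(K(x_j,x_k))$ is its covariance matrix.

A *taper* is a continuous, isotropic, compactly supported correlation function
$$T(z)=\int_{\mathbb R^d}e^{iv\cdot z}t(v)\,dv .$$
Its spectral density $t$ is a continuous probability density. The tapered covariance function
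$$KT(x,y)=K(x,y)T(x-y)$$
has sparse covariance matrices and is used in place of $K$ when $n$ is large.

The measures $P_{KT}$ and $P_K$ are either equivalent or orthogonal. In the first case, along a dense sequence of sites, the difference between the tapered and exact log-likelihoods has a finite limit $P_K$-almost surely, and kriging with $KT$ is asymptotically optimal (Stein [18], Chapter 4). In the second case that difference tends to $-\infty$.

Most of what is known concerns the Matérn model. Furrer, Genton and Nychka [9] studied tapered kriging. Kaufman, Schervish and Nychka [13] proved equivalence when $d\le3$ and $t$ decays like a sufficiently high power, and deduced consistency of the tapered MLE of the microergodic parameter of Zhang [22]. Asymptotic normality is due to Du, Zhang and Mandrekar [7] for $d=1$, and to Wang and Loh [21] for $d\le3$ with a shrinking taper support. Wang and Loh point out that their proofs depend on the simple form of the Matérn spectral density, and they single out other covariance functions as an important open direction.

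Further sufficient conditions for stationary fields were given by Stein [20], and particular space-time families were treated by Faouzi, Furrer and Porcu [8]. Equivalence has also been characterized within several classes of models:

- Matérn covariances (Zhang [22], Anderes [1], Pillai [15]);
- fractional powers of elliptic operators (Bolin and Kirchner [3]);
- spectral densities with power-law expansions (Castruccio [4]).

Dimension four is critical in these works because of the power laws involved. To our knowledge, it has remained unknown which covariance functions can be tapered, and whether the restriction $d\le3$ belongs to these models or to tapering itself.

We address both questions without assuming stationarity. For a symmetric kernel $L$ on $D\times D$, with matrix $\mathbf L=(L(x_j,x_k))$ on a design, define
$$\|L\|_K^2=\sup_{\text{designs}}\operatorname{tr}\big[(R^{-1}\mathbf L)^2\big],\qquad \Lambda(K)=\big\|\,|x-y|^2K(x,y)\big\|_K. \tag{1}$$
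For a finitely supported complex measure $\mu$ on $D$, put
$$Q_K(\mu)=\sum_{x,y}K(x,y)\mu_x\overline{\mu_y},\qquad (M_v\mu)_x=e^{iv\cdot x}\mu_x,$$
and define
$$m(r)=\sup_{|v|\le r}\ \sup_{\mu\neq0}\frac{Q_K(M_v\mu)}{Q_K(\mu)}\in[1,\infty].$$

Let $\mathcal G$ be the class of real, compactly supported functions whose derivatives of every order $k$ are bounded by $C^{k+1}(k!)^s$ for some $C$ and some $s<5/4$. A taper in $\mathcal G$ is called a *Gevrey taper*. An example is the normalized self-convolution of the function equal to $\exp\{-(1-|z|^2)^{-5}\}$ on the unit ball and zero outside. Its dilations are also Gevrey tapers.

**Theorem 1.** *Let $d\le3$. The following are equivalent.*

1. *$\Lambda(K)<\infty$.*
2. *$P_{KT}$ is equivalent to $P_K$ for every Gevrey taper $T$.*
3. *$P_{KT}$ is equivalent to $P_K$ for at least one Gevrey taper $T$.*

*If these hold, then $m(r)=O(\exp(r^\beta))$ for every $\beta>4/5$, and equivalence holds for every taper, Gevrey or not, such that $\int t(v)|v|^2m(|v|)\,dv<\infty$.*

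**Remark.** The spectral density of a Gevrey taper decays faster than every power. Hence an equivalence theorem of the type in [13], which admits all tapers with a given power decay, can hold for $K$ only if $\Lambda(K)<\infty$. We do not claim that equivalence for a single taper of finite smoothness implies $\Lambda(K)<\infty$.

The second result shows that the restriction on the dimension belongs to tapering itself. It needs no smoothness of the taper.

**Theorem 2.** *Let $T$ be any taper. Suppose that $d\ge4$, or more generally that $1-T(z)\ge c|z|^\alpha$ near the origin for some $c>0$ and $0<\alpha\le d/2$. Then $P_{KT}$ and $P_K$ are orthogonal.*

*More precisely, $D$ contains a cube with the following property. If $R$ and $\tilde R$ are the untapered and tapered covariance matrices of its regular $n$-point grid, then the eigenvalues $\lambda_1,\dots,\lambda_n$ of $R^{-1}\tilde R$ satisfy*
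$$\sum_{k=1}^n(\log\lambda_k)^2\ge c'\log n$$
*for some $c'>0$ and all large grid sizes $n$.*

**Remark.** Taking $\alpha=1$ shows that the spherical taper gives an orthogonal measure for every $K$ when $d=2$ or $3$. Orthogonality means that the tapered likelihood does not approximate the exact one. It does not by itself exclude consistent estimation or asymptotically optimal kriging.

Next we translate the criterion for stationary fields. A *window* is a nonzero, nonnegative $\psi\in\mathcal G$. The corresponding expected periodogram is
$$f_\psi(\omega)=E\Big|\int e^{i\omega\cdot x}\psi(x)X(x)\,dx\Big|^2 .$$
For a strictly positive $C^2$ function $f$, let
$$\mathcal I(f)=\sum_{j,k}\int_{\mathbb R^d}\Big(\frac{\partial_j\partial_kf}{f}\Big)^2d\omega,$$
and let $\mathcal I(f)=\infty$ for any other $f$.

**Theorem 3.** *Let $d\le3$ and let $K$ be stationary, continuous and strictly positive definite on $\mathbb R^d$.*

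*(a) If $K$ has a spectral density $f$ with $\mathcal I(f)<\infty$, then $\Lambda(K)<\infty$ on every bounded $D$.*

*(b) If $\Lambda(K)<\infty$ on $D$, then $\mathcal I(f_\psi)<\infty$ for every window supported in the interior of $D$. Moreover,*
$$f_\psi(\omega)\ge c\exp(-C|\omega|^{1-d/4}),\qquad \lim_{|\omega|\to\infty}\frac{f_\psi(\omega+v)}{f_\psi(\omega)}=1\quad\forall v\in\mathbb R^d. \tag{2}$$

*(c) $\Lambda(K)<\infty$ on every bounded $D$ if and only if $\mathcal I(f_\psi)<\infty$ for every window $\psi$.*

**Remark.** Stein [19] proposed the limit relation in (2), for the spectral density itself, as a requirement on natural space-time models. By Theorems 1 and 3, its windowed form is necessary for equivalence under a Gevrey taper.

The last result concerns estimation. As in [21], the working covariance $K$ may be mis-specified: we assume only that the true law $P_{K_0}$ is equivalent to $P_{\theta K}$ for an unknown $\theta>0$. Let $\mathbf X_n$ be the vector of observations on an $n$-point design, and let $\tilde R_n$ be the matrix of $K(x,y)T((x-y)/\gamma_n)$. The tapered MLE is
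$$\hat\theta_n=\frac1n\mathbf X_n'\tilde R_n^{-1}\mathbf X_n .$$

**Theorem 4.** *Let $d\le3$ and $\Lambda(K)<\infty$, and let $P_{K_0}$ be equivalent to $P_{\theta K}$. For a taper $T$ put*
$$\kappa_n=\int t(v)\big(1+|v|^2/\gamma_n^2\big)\,m(|v|/\gamma_n)\,dv .$$
*There are positive numbers $\varepsilon_n\to0$, depending only on $K$ and $K_0/\theta$, such that the following hold under $P_{K_0}$ for every sequence of designs.*

*(a) If $\kappa_n=o(n^{1/4})$, then $\hat\theta_n\to\theta$ almost surely.*

*(b) If $\kappa_n^2\varepsilon_n\to0$, then $\sqrt n(\hat\theta_n-\theta)\to N(0,2\theta^2)$ in law.*

*For a Gevrey taper, both conditions hold if $\gamma_n$ is constant or tends to $0$ sufficiently slowly.*

**Remark.** The limit is that of the exact MLE when $K_0=\theta K$. For the Matérn model itself, [21] admits rougher tapers than Theorem 4 does. The gain here is in the class of covariance functions.

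Section 2 gives examples. Sections 3 and 4 state the lemmas that replace the spectral calculations of the Matérn theory. Theorems 1 to 4 are proved in Sections 5 to 8, and the lemmas are proved in the Appendix.

As to notation, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten $p$-norm, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $[A,B]=AB-BA$, and $\hat b$ is defined by $b(z)=\int e^{iv\cdot z}\hat b(v)\,dv$. The kernel $b(x-y)K(x,y)$ is abbreviated to $bK$. The positive constants $c,C$ may change from line to line and never depend on the design.

## 2. Examples

In this section $d\le3$. By Theorem 1, $\Lambda(K)=\infty$ means that every Gevrey taper gives an orthogonal measure.

### 2.1. Spatial models

The Matérn spectral density satisfies $|\partial_j\partial_kf|\le Cf/(1+|\omega|^2)$, so $\Lambda(K)<\infty$. Here $m(r)\le C(1+r)^{2\nu+d}$, and Wendland tapers of sufficiently high order are covered by Theorem 1.

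Power decay is not required. The density $\exp\{-(1+|\omega|^2)^{q/2}\}$ has $\mathcal I(f)<\infty$ for $0<q<1-d/4$, although the field is infinitely differentiable.

On the other hand, suppose that a stationary $K$ is analytic near the origin, as the Gaussian and rational quadratic covariances are. For a window of small support, $f_\psi$ is then the Fourier transform of a member of $\mathcal G$; see (10). It is therefore $O(\exp(-|\omega|^\beta))$ for some $\beta>4/5$. This violates (2), so $\Lambda(K)=\infty$.

### 2.2. Space-time models

Let $K$ be a product of stationary covariance functions in two complementary groups of coordinates. For a product window, $f_\psi(\omega',\omega'')=f_1(\omega')f_2(\omega'')$. Second derivatives in $\omega'$, divided by $f_\psi$, do not depend on $\omega''$. They do not all vanish, because $f_1$ is integrable and nonzero. Thus $\Lambda(K)=\infty$ for every such separable model.

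Now consider the diffusion models of Jones and Zhang [12], with $k$ spatial dimensions:
$$f=\ell^{-4\nu},\qquad \ell(\omega_0,\omega)=\{\omega_0^2+(1+|\omega|^2)^2\}^{1/4},\qquad 4\nu>k+2 .$$
Derivatives of $f$ of order $j$ are $O(\ell^{-j}f)$, and the set $\{\ell\le r\}$ has volume of order $r^{k+2}$. For $k=1$ this gives $\mathcal I(f)<\infty$.

For $k=2$, note that $f_\psi$ is the convolution of $f$ with a rapidly decreasing nonnegative function. Hence
$$\partial_1^2f_\psi/f_\psi=\partial_1^2f/f+O(\ell^{-3}),$$
and the error is square integrable. For small $\delta$ we have $\partial_1^2f/f\ge c\,\omega_1^{-2}$ on the set
$$\{\omega_1>1/\delta,\ |\omega_0|\le\delta\omega_1^2,\ |\omega_2|\le\delta\omega_1\},$$
over which $\omega_1^{-4}$ has infinite integral. So the criterion holds in one spatial dimension and fails in two, although $d=3$.

### 2.3. Nonstationary models

By (1) and (3) below, the condition $\Lambda(K)<\infty$ is preserved by sums, and by replacing $K$ with $\sigma(x)\sigma(y)K(x,y)$ for any positive continuous $\sigma$.

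Suppose next that $K$ is the kernel of a pseudodifferential operator with symbol $p\in S^{-2s}_{1,0}$, where $s>d/2$, and that $Q_K$ is comparable to the squared norm of the Sobolev space $H^{-s}$. This is the situation for elliptic Whittle–Matérn models with smooth variable coefficients. The kernel $|x-y|^2K$ has symbol $-\Delta_\omega p$, so it maps $H^{-s}$ into $H^{s+2}$. Multiplication by a cutoff function is Hilbert–Schmidt from $H^{s+2}$ to $H^s$ when $d\le3$. Hence $\Lambda(K)<\infty$.

## 3. Some matrix inequalities

Let $\mathcal H_K$ be the completion of the finitely supported measures on $D$ under the inner product
$$\langle\mu,\nu\rangle=\sum_{x,y}K(x,y)\mu_x\overline{\nu_y}.$$
The *operator of* a kernel $L$ is the operator whose sesquilinear form is $\sum L(x,y)\mu_x\overline{\nu_y}$. The measures carried by a design form a finite-dimensional subspace, on which this operator has squared Hilbert–Schmidt norm $\operatorname{tr}[(R^{-1}\mathbf L)^2]$. Thus $\|L\|_K$ is the Hilbert–Schmidt norm of the operator of $L$ on $\mathcal H_K$. It follows from (1) that
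$$Q_{K_1}\ge c\,Q_K\quad\Longrightarrow\quad\|L\|_{K_1}\le c^{-1}\|L\|_K. \tag{3}$$

We use the Feldman–Hájek theorem in the following form (Ibragimov and Rozanov [11], Chapter 3). The measures $P_{K_1}$ and $P_K$ are equivalent if
$$\|K_1-K\|_K<\infty\quad\text{and}\quad Q_{K_1}\ge c\,Q_K\ \text{ for some }c>0, \tag{4}$$
and they are orthogonal otherwise.

Fix a design and work in its subspace, taking adjoints with respect to $\langle\cdot,\cdot\rangle$. Let $A_j$ be multiplication by the $j$th coordinate $x^{(j)}$, and write $A_j=H_j+iJ_j$ with $H_j$ and $J_j$ self-adjoint. Let $N_{jk}$ be the operator of $(x^{(j)}-y^{(j)})(x^{(k)}-y^{(k)})K(x,y)$. Then $\|\sum_jN_{jj}\|_2\le\Lambda(K)$.

**Lemma 1.** *Let $d\le3$. For every design and every unit vector $e\in\mathbb R^d$,*
$$\sum_{j,k}\|N_{jk}\|_2^2\le10\Lambda(K)^2,\qquad\Big\|\sum_je_jJ_j\Big\|_4^4\le\Lambda(K)^2 .$$

**Lemma 2.** *Let $d\le3$ and $\Lambda=\Lambda(K)<\infty$. Then for all $r>0$,*
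$$\log m(r)\le2r^{4/5}\big\{1+512\Lambda^2\log(1+8r\Lambda^{1/2})\big\}.$$

The proof of Lemma 1 is a matrix version of a Bochner identity, of the kind used for flat bundles by Corlette [5]. Lemma 2 rests on the fourth-power case of Matsaev's inequality for triangular operators (Gohberg and Krein [10]), whose short proof we include.

The next lemma is the main step towards Theorem 2. It is a matrix analogue of the variational bound of Donsker and Varadhan [6]. Its norms refer to the standard inner product of $\mathbb C^n$.

**Lemma 3.** *Let $R$ be a real positive definite matrix, and suppose that its largest eigenvalue $\lambda_*$ has a unit eigenvector $u$ with positive entries. Let $(T_{jk})$ be a positive definite correlation matrix, let $\tilde R=(R_{jk}T_{jk})$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $R^{-1}\tilde R$. For $\varepsilon>0$ put*
$$W_{jk}=\frac{u_ju_k}{1+\varepsilon-T_{jk}}.$$
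*Then*
$$\|W\|_2\Big\{\sum_k(\log\lambda_k)^2\Big\}^{1/2}\ge\log\frac{\lambda_*}{\varepsilon\,\|W\|_2\operatorname{tr}R}.$$

## 4. Tapered covariance functions

We need three standard facts about $\mathcal G$ (Rodino [16], Chapter 1).

- It is an algebra, is stable under multiplication by analytic functions, and contains radial cutoff functions.
- A real, continuous, compactly supported $b$ belongs to $\mathcal G$ if and only if $\hat b(v)=O(\exp(-|v|^\beta))$ for some $\beta\in(4/5,1)$.
- If $\chi\in\mathcal G$, and $a$ is positive and satisfies the derivative bounds defining $\mathcal G$ near the support of $\chi$, then $\chi/a\in\mathcal G$.

For a real even function $b$ with $\hat b$ integrable, we have
$$Q_{bK}(\mu)=\int\hat b(v)\,Q_K(M_v\mu)\,dv. \tag{5}$$
Put
$$\kappa(b)=\int|\hat b(v)|(1+|v|^2)\,m(|v|)\,dv.$$
Under the assumptions of Lemma 2, $\kappa(b)<\infty$ for every even $b\in\mathcal G$.

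**Lemma 4.** *Let $d\le3$ and $\Lambda(K)<\infty$, and let $b$ be real and even with $\kappa(b)<\infty$. On every design, the operator $B$ of $bK$ satisfies*
$$\|B-b(0)I\|_p\le\kappa(b)\sum_{j,k}\|N_{jk}\|_p,\qquad p=1,2. \tag{6}$$
*In particular, $\|bK-b(0)K\|_K\le C\kappa(b)\Lambda(K)$. If $b$ is a taper, then also $Q_{bK}\ge Q_K/\kappa(b)$.*

The remaining two lemmas serve the converse part of Theorem 1.

**Lemma 5.** *If $Q_{KT}\le CQ_K$ for some taper $T$, then $m(r)<\infty$ for all $r$.*

**Lemma 6.** *Let $T$ be a Gevrey taper. Then $1-T(z)=|z|^2a(z)$, where $a(z)=\int e^{iv\cdot z}\,w(dv)$ for a finite positive measure $w$. The function $a$ is even and strictly positive, and it satisfies the derivative bounds defining $\mathcal G$.*

## 5. Proof of Theorem 1

Suppose that $\Lambda(K)<\infty$. Lemma 2 gives the bound on $m$. By Lemma 4 and (4), every taper with $\kappa(T)<\infty$ gives an equivalent measure. This proves statement 2 and the final assertion. Statement 2 clearly implies statement 3.

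Now suppose that $P_{KT}$ is equivalent to $P_K$ for one Gevrey taper $T$. By (4), $\|K-KT\|_K<\infty$. In particular $Q_{KT}\le CQ_K$, so $m$ is finite by Lemma 5. We construct a covariance function $K_1$ with $\Lambda(K_1)<\infty$, and then transfer this property to $K$.

Let $a$ and $w$ be as in Lemma 6, and put $K_1=aK$. Since $Q_K(\mu)\le m(|v|)Q_K(M_v\mu)$,
$$Q_{K_1}(\mu)=\int Q_K(M_v\mu)\,w(dv)\ge Q_K(\mu)\int\frac{w(dv)}{m(|v|)}=c\,Q_K(\mu).$$
Thus $K_1$ is continuous and strictly positive definite. Moreover,
$$|x-y|^2K_1=K-KT,$$
so (3) gives $\Lambda(K_1)<\infty$. Lemmas 2 and 4 therefore apply to $K_1$.

Choose an even $\chi\in\mathcal G$ equal to $1$ on $D-D$, and put $b=\chi/a\in\mathcal G$. Then $K=bK_1$ on $D\times D$. By Lemma 4, the operator $B$ of $K$ on $\mathcal H_{K_1}$ is $b(0)I$ plus a Hilbert–Schmidt operator. It is nonnegative, and $b(0)>0$. So its null space $\mathcal N$ has finite dimension, and $B$ is bounded below if $\mathcal N=\{0\}$.

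We show that $\mathcal N=\{0\}$. In this paragraph the inner product is that of $\mathcal H_{K_1}$. By Lemma 2 the operators $M_v$ extend to this space. By continuity and dominated convergence, for every $h\in\mathcal H_{K_1}$,
$$\langle BM_vh,M_vh\rangle\le m(|v|)\langle Bh,h\rangle,\qquad\langle Bh,h\rangle=\int\hat b(v)\langle M_vh,M_vh\rangle\,dv. \tag{7}$$
Here $m$ is still the function associated with $K$. The first relation shows that $\mathcal N$ is invariant under the commuting operators $M_v$. If $\mathcal N\ne\{0\}$, it therefore contains a common unit eigenvector $h$, say $M_vh=\zeta(v)h$. We have $\zeta(kv)=\zeta(v)^k$ for all integers $k$, and Lemma 2 for $K_1$ excludes exponential growth in $|k|$. Hence $|\zeta(v)|=1$. The second relation in (7) now gives $\langle Bh,h\rangle=b(0)>0$, a contradiction.

It follows that $Q_K\ge c\,Q_{K_1}$. The function $b_1(z)=|z|^2b(z)$ is even, belongs to $\mathcal G$ and vanishes at $0$. By (3) and Lemma 4,
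$$\Lambda(K)=\|b_1K_1\|_K\le c^{-1}\|b_1K_1\|_{K_1}<\infty. \tag{8}$$
Thus statement 3 implies statement 1. $\square$

## 6. Proof of Theorem 2

Every taper satisfies
$$1-T(z)=\int\{1-\cos(v\cdot z)\}\,t(v)\,dv\ge c|z|^2$$
near the origin, as one sees by restricting the integral to a ball of positive $t$-mass. So $d\ge4$ is the case $\alpha=2$ of the general hypothesis.

By continuity, $D$ contains a cube of diameter at most $1$ such that, for some $c_1>0$ and all $x,y$ in the cube,
$$c_1\le K(x,y)\le2c_1,\qquad1-T(x-y)\ge c|x-y|^{d/2}.$$
Let $x_1,\dots,x_n$ be its regular grid. The matrix $(T(x_j-x_k))$ is positive definite because $T$ has a spectral density. By Perron's theorem, the leading unit eigenvector $u$ of $R$ can be taken to have positive entries. Testing $R$ on a constant vector gives $\lambda_*\ge nc_1$. Consequently,
$$\frac{\lambda_*}{\operatorname{tr}R}\ge\frac12,\qquad u_j=\frac{(Ru)_j}{\lambda_*}\le\frac2{\sqrt n}.$$

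Apply Lemma 3 with $\varepsilon=n^{-1/2}$. Separating the diagonal terms of $W$, we obtain
$$\|W\|_2^2\le\frac{16}{n\varepsilon^2}+\frac C{n^2}\sum_{j\ne k}|x_j-x_k|^{-d}\le C\log n .$$
Hence
$$(C\log n)^{1/2}\Big\{\sum_k(\log\lambda_k)^2\Big\}^{1/2}\ge\frac12\log n-\log\{2(C\log n)^{1/2}\},$$
which gives the asserted lower bound.

If (4) held for $KT$, the $\lambda_k$ would be bounded away from $0$ and $\sum_k(\lambda_k-1)^2$ would be bounded, uniformly in $n$. Then $\sum_k(\log\lambda_k)^2$ would be bounded. The measures are therefore orthogonal. $\square$

## 7. Proof of Theorem 3

Write $K(x,y)=\int e^{i\xi\cdot(x-y)}F(d\xi)$ and $\check\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. The map $\mu\mapsto\check\mu$ embeds $\mathcal H_K$ isometrically in $L^2(F)$.

Part (a) follows the classical route to equivalence of Skorokhod and Yadrenko [17]. Part (b) tests an operator on modulated windows, a device also used in [4, 15]. In those works, regularity of the spectrum is an assumption. Here it must be derived, from $\mathcal I(f)<\infty$ in (a) and from Lemma 2 in (b).

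*A preliminary bound.* Suppose that $\mathcal I(f)<\infty$. Put $p=\partial_j\log f$ and $V=\partial_j^2f/f$. On each line parallel to the $j$th axis, $p'+p^2=V$. For a cutoff function $0\le\eta\le1$ on that line, integration by parts and Young's inequality give
$$\int p^4\eta^4=\int Vp^2\eta^4+\frac43\int p^3\eta^3\eta'\le\frac12\int p^4\eta^4+C\int V^2+C\int(\eta')^4 .$$
Dilating $\eta$ and then integrating over the lines shows that $\nabla\log f\in L^4(\mathbb R^d)$. Since $d<4$, Morrey's inequality yields
$$\Big|\log\frac{f(\omega+v)}{f(\omega)}\Big|\le C|v|^{1-d/4}\Big(\int_{|\xi-\omega|\le2|v|}|\nabla\log f|^4\,d\xi\Big)^{1/4}. \tag{9}$$
In particular, (2) follows from $\mathcal I(f_\psi)<\infty$.

*Part (a).* By (9) the integrable function $f$ is bounded, and hence square integrable. So $\Delta f=(\Delta f/f)f$ is integrable, and
$$|x-y|^2K(x,y)=-\int e^{i\omega\cdot(x-y)}\Delta f(\omega)\,d\omega.$$
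Choose $\chi\in\mathcal G$ equal to $1$ on $D$. Then $\check\mu(\omega)=\int\hat\chi(v)\check\mu(\omega+v)\,dv$. By the Cauchy–Schwarz inequality, (9) and the fact that $1-d/4<4/5$,
$$|\check\mu(\omega)|^2f(\omega)\le Q_K(\mu)\int|\hat\chi(v)|^2\frac{f(\omega)}{f(\omega+v)}\,dv\le C\,Q_K(\mu).$$
Thus $\sum_k|\check\mu_k(\omega)|^2f(\omega)\le C$ for every orthonormal family $(\mu_k)$.

On a given design, take the $\mu_k$ to be orthonormal eigenvectors of $\sum_jN_{jj}$. By Jensen's inequality for the probability densities $|\check\mu_k|^2f$,
$$\Big\|\sum_jN_{jj}\Big\|_2^2=\sum_k\Big(\int\frac{\Delta f}f\,|\check\mu_k|^2f\,d\omega\Big)^2\le C\int\Big(\frac{\Delta f}f\Big)^2d\omega .$$
The bound does not depend on the design, which proves (a).

*Part (b).* Since $K$ is continuous, the measure $\psi(x)\,dx$ belongs to $\mathcal H_K$ as a limit of Riemann sums. With $a_\psi(z)=\int\psi(y+z)\psi(y)\,dy$,
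$$f_\psi(\omega)=Q_K(M_\omega\psi)=\int|\check\psi(\xi+\omega)|^2F(d\xi)=\int e^{i\omega\cdot z}K(z,0)a_\psi(z)\,dz. \tag{10}$$
This function is smooth and has positive integral. It satisfies $f_\psi(\omega+v)\le m(|v|)f_\psi(\omega)$, so it is strictly positive. Put $e_\omega=M_\omega\psi/f_\psi(\omega)^{1/2}$. By Lemma 1, $N_{jk}$ is a self-adjoint Hilbert–Schmidt operator on $\mathcal H_K$, and
$$\partial_j\partial_kf_\psi(\omega)/f_\psi(\omega)=-\langle N_{jk}e_\omega,e_\omega\rangle .$$

Since $\check\psi(0)>0$, there is $\beta\in(4/5,1)$ such that
$$|\check\psi(\xi)|\le Ce^{-|\xi|^\beta}\le C\int e^{-|v|^\beta}|\check\psi(\xi+v)|^2\,dv.$$
Lemma 2 then gives
$$\int|\check\psi(\xi+\omega)|\,F(d\xi)\le C\int e^{-|v|^\beta}f_\psi(\omega+v)\,dv\le Cf_\psi(\omega).$$
By the Cauchy–Schwarz inequality, for $h\in\mathcal H_K$,
$$|\langle h,e_\omega\rangle|^2\le C\int|\check h(\xi)|^2|\check\psi(\xi+\omega)|\,F(d\xi),$$
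and so $\int|\langle h,e_\omega\rangle|^2d\omega\le C\langle h,h\rangle$. If $N_{jk}$ has eigenvalues $\sigma_l$ and orthonormal eigenvectors $h_l$, we conclude that
$$\int|\langle N_{jk}e_\omega,e_\omega\rangle|^2d\omega\le\sum_l\sigma_l^2\int|\langle h_l,e_\omega\rangle|^2d\omega\le C\|N_{jk}\|_2^2<\infty .$$

*Part (c).* One implication is (b). For the other, let $D'$ be the set of points within distance $1$ of $D$. Choose a window with $a_\psi>0$ on a closed ball containing $D'-D'$, and put $K_1=a_\psi K$. By (10), its spectral density is $(2\pi)^{-d}f_\psi$. So (a) gives $\Lambda(K_1)<\infty$ on $D'$.

On $D'\times D'$ we have $K=bK_1$ for an even $b\in\mathcal G$ with $b(0)>0$. By Lemma 4, the operator $B$ of $K$ on $\mathcal H_{K_1}(D')$ is $b(0)I$ plus a compact operator, so its null space has finite dimension.

Suppose that $h\in\mathcal H_{K_1}(D)$ is nonzero and $\langle Bh,h\rangle=0$. By stationarity, the translates of $h$ by all $y$ with $|y|<1$ lie in that null space. They correspond to the functions $e^{i\xi\cdot y}\check h(\xi)$ in $L^2(f_\psi\,d\xi)$. These are linearly independent, since a nonzero trigonometric polynomial vanishes only on a null set. This is a contradiction.

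The compression of $B$ to $\mathcal H_{K_1}(D)$ is therefore injective, and hence bounded below. Thus $Q_K\ge c\,Q_{K_1}$ on $D$, and (8) completes the proof. $\square$

## 8. Proof of Theorem 4

Let $B_0$ be the operator of $K_0/\theta$ on $\mathcal H_K$. By (4) and Lemma 1, the operators $B_0-I$ and $N_{jk}$ are Hilbert–Schmidt. Write $s_l(\cdot)$ for singular values in decreasing order, and define
$$\varepsilon_n=\frac1{\sqrt n}\Big[1+\sum_{l\le n}\Big\{s_l(B_0-I)+\sum_{j,k}s_l(N_{jk})\Big\}\Big].$$
The partial sums of a square-summable sequence are $o(\sqrt n)$, so $\varepsilon_n\to0$. The trace norm of the compression of an operator to an $n$-dimensional subspace is at most the sum of its first $n$ singular values.

Now work on the $n$th design, and let $B$ be the operator of the tapered covariance function. Since $\kappa(T(\cdot/\gamma_n))=\kappa_n\ge1$, Lemma 4 gives
$$\|B^{-1}\|\le\kappa_n,\qquad\|B_0-B\|_2\le C\kappa_n,\qquad\|B_0-B\|_1\le\kappa_n\varepsilon_n\sqrt n .$$
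Hence the eigenvalues $\tau_k$ of $B^{-1/2}B_0B^{-1/2}$ satisfy
$$\sum_k(\tau_k-1)^2\le C\kappa_n^4,\qquad\sum_k|\tau_k-1|\le\kappa_n^2\varepsilon_n\sqrt n. \tag{11}$$
Simultaneous diagonalization gives, for each $n$, independent standard normal variables $Y_1,\dots,Y_n$ such that
$$\frac{\hat\theta_n}\theta-1=\frac1n\sum_k(Y_k^2-1)+\frac1n\sum_k(\tau_k-1)Y_k^2. \tag{12}$$

Fourth-moment bounds and the Borel–Cantelli lemma show that $n^{-1}\sum Y_k^2\to1$ and $n^{-1}\sum Y_k^4\to3$ almost surely, whatever the dependence between different $n$. By (11), the last term of (12) is at most $C\kappa_n^2n^{-1/2}(n^{-1}\sum Y_k^4)^{1/2}$ in absolute value. This proves (a).

After multiplication by $\sqrt n$, the same term has expected absolute value at most $\kappa_n^2\varepsilon_n$. The central limit theorem for the first term then proves (b).

For a Gevrey taper, Lemma 2 shows that $\kappa(T(\cdot/\gamma))$ is finite for each $\gamma>0$, and it is nonincreasing in $\gamma$. This gives the final assertion. $\square$

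## 9. Appendix

*Proof of Lemma 1.* Put $\nabla_jZ=i[H_j,Z]$. This is a derivation with $\operatorname{tr}\nabla_jZ=0$, so $\operatorname{tr}(Y\nabla_jZ)=-\operatorname{tr}(Z\nabla_jY)$. Define the self-adjoint operators
$$G_{jk}=\nabla_jJ_k,\qquad P_{jk}=J_jJ_k+J_kJ_j,\qquad G=\sum_jG_{jj},\qquad P=\sum_jP_{jj}.$$

If a kernel has operator $Z$, its product with $x^{(j)}-y^{(j)}$ has operator $ZA_j-A_j^*Z$. Applying this twice, starting from $Z=I$, gives
$$N_{jk}=2i(J_kA_j-A_j^*J_k)=-2(G_{jk}+P_{jk}). \tag{13}$$
The self-adjoint and skew-adjoint parts of the equation $[A_j,A_k]=0$ give
$$G_{jk}=G_{kj},\qquad[H_j,H_k]=[J_j,J_k]=:C_{jk}.$$
In particular, $(\nabla_j\nabla_k-\nabla_k\nabla_j)Z=-[C_{jk},Z]$. Therefore
$$\begin{aligned}\|G\|_2^2-\sum_{j,k}\|G_{jk}\|_2^2&=\sum_{j,k}\operatorname{tr}\{(\nabla_kJ_k)(\nabla_jJ_j)-(\nabla_jJ_k)(\nabla_kJ_j)\}\\&=-\sum_{j,k}\operatorname{tr}(J_k[C_{jk},J_j])=-\sum_{j,k}\operatorname{tr}C_{jk}^2\ \ge0,\end{aligned}$$
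because $C_{jk}$ is skew-adjoint. Also,
$$\sum_{j,k}\|P_{jk}\|_2^2\le4\sum_{j,k}\operatorname{tr}(J_j^2J_k^2)=\|P\|_2^2.$$
Consequently the arrays $G^\circ_{jk}=G_{jk}-\delta_{jk}G/d$ and $P^\circ_{jk}=P_{jk}-\delta_{jk}P/d$ satisfy
$$\sum_{j,k}\|G^\circ_{jk}\|_2^2\le\Big(1-\frac1d\Big)\|G\|_2^2,\qquad\sum_{j,k}\|P^\circ_{jk}\|_2^2\le\Big(1-\frac1d\Big)\|P\|_2^2 .$$

Next,
$$\begin{aligned}0=\sum_{j,k}\operatorname{tr}\nabla_j(J_jJ_k^2)&=\frac12\operatorname{tr}(GP)+\sum_{j,k}\operatorname{tr}(G_{jk}P_{jk})\\&=\Big(\frac12+\frac1d\Big)\operatorname{tr}(GP)+\sum_{j,k}\operatorname{tr}(G^\circ_{jk}P^\circ_{jk}).\end{aligned}$$
By the Cauchy–Schwarz inequality and $d\le3$,
$$|\operatorname{tr}(GP)|\le\frac{2(d-1)}{d+2}\|G\|_2\|P\|_2\le\frac45\|G\|_2\|P\|_2 .$$
It follows from (13) that
$$\Lambda(K)^2\ge4\|G+P\|_2^2\ge\frac45\big(\|G\|_2^2+\|P\|_2^2\big),$$
and hence
$$\sum_{j,k}\|N_{jk}\|_2^2\le8\big(\|G\|_2^2+\|P\|_2^2\big)\le10\Lambda(K)^2.$$
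Finally, $J=\sum e_jJ_j$ satisfies $J^2=\frac12\sum e_je_kP_{jk}$. Thus $\|J\|_4^4=\|J^2\|_2^2\le\|P\|_2^2/4\le\Lambda(K)^2$. $\square$

*Proof of Lemma 2.* Fix a design and a unit vector $e$. Put $A=\sum e_jA_j$ and $J=\sum e_jJ_j$, so that $M_{re}=e^{irA}$. The eigenvalues of $A$ are real. In a suitable orthonormal basis, $A$ is therefore a real diagonal matrix plus a strictly upper triangular matrix $Z$, and $Z=Y+iJ$ with $Y$ self-adjoint. The real part of $\operatorname{tr}Z^4=0$ reads
$$\operatorname{tr}Y^4+\operatorname{tr}J^4=4\operatorname{tr}(Y^2J^2)+2\operatorname{tr}(YJYJ)\le6\|Y\|_4^2\|J\|_4^2 .$$
So $\|Y\|_4\le\sqrt6\,\|J\|_4$, and Lemma 1 gives $\|Z\|_4\le4\Lambda^{1/2}$.

Let $\eta>0$. Divide the basis indices into consecutive intervals $I_1,\dots,I_q$, making each in turn as long as possible subject to the corresponding principal submatrix of $Z$ having norm at most $\eta$. For $l<q$, adding the next index to $I_l$ produces a submatrix of norm greater than $\eta$. The enlarged intervals with $l$ odd are disjoint. Passing to a block diagonal part does not increase a Schatten norm, so
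$$q-1\le2\|Z\|_4^4/\eta^4\le512\Lambda^2/\eta^4 .$$

Write $A=A'+A''$, where $A'$ is the block diagonal part for this partition. The imaginary part of $A'$ has norm at most $\eta$, so $\|e^{isA'}\|\le e^{\eta|s|}$. The matrix $A''$ is strictly block upper triangular, with $\|A''\|\le2\|Z\|\le8\Lambda^{1/2}$. In the iterated Duhamel expansion of $e^{irA}$ about $e^{irA'}$, all terms containing $q$ or more factors $A''$ vanish. Hence
$$\|e^{irA}\|\le e^{\eta r}\sum_{l<q}\frac{(r\|A''\|)^l}{l!}\le e^{\eta r}(1+8r\Lambda^{1/2})^{q-1}.$$
Take $\eta=r^{-1/5}$. The resulting bound is increasing in $r$ and depends neither on the design nor on $e$. Squaring it gives the lemma. $\square$

*Proof of Lemma 3.* Rescale so that $\operatorname{tr}R=1$. For positive definite matrices $A,B$, let $S(A,B)=\operatorname{tr}A(\log A-\log B)$. We use three known inequalities.

- Klein's inequality: $S(A,B)\ge0$ if $\operatorname{tr}A=\operatorname{tr}B$.
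- Monotonicity: $S(\Phi A,\Phi B)\le S(A,B)$ for every completely positive, trace-preserving map $\Phi$ (Lindblad [14]).
- The exponential metric increasing property: $\|\log A-\log B\|_2\le\|\log(B^{-1/2}AB^{-1/2})\|_2$ (Bhatia [2], Section 6.1).

Let $\Phi$ be entrywise multiplication by $(T_{jk})$. This map is completely positive and trace preserving, and it does not increase $\|\cdot\|_2$. With $U=uu'$, we have
$$W=\sum_{l\ge0}(1+\varepsilon)^{-l-1}\Phi^lU,\qquad\Phi W-W=\varepsilon W-U,\qquad\operatorname{tr}(\varepsilon W)=1 .$$
The matrix $\Phi U$ is positive definite because $u$ has no zero entry. Hence so are $W$ and $\Phi W$. By monotonicity and two applications of Klein's inequality,
$$\begin{aligned}\operatorname{tr}\{\Phi W(\log\tilde R-\log R)\}&=S(\Phi W,R)-S(\Phi W,\Phi R)\\&\ge S(\Phi W,R)-S(W,R)\\&=S(\Phi W,W)+\operatorname{tr}\{(\varepsilon W-U)(\log W-\log R)\}\\&\ge S(\varepsilon W,R)-\log\varepsilon-u'(\log W)u+\log\lambda_*\\&\ge-\log\varepsilon-\log\|W\|_2+\log\lambda_* .\end{aligned}$$
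By the Cauchy–Schwarz inequality and the third inequality listed above, the left side is at most $\|W\|_2\{\sum_k(\log\lambda_k)^2\}^{1/2}$. $\square$

*Proof of Lemma 4.* Since $\hat b$ is even, Taylor's formula gives
$$b(z)-b(0)=-\int\hat b(v)\int_0^1(1-s)(v\cdot z)^2e^{isv\cdot z}\,ds\,dv .$$
If a kernel has operator $Z$, its product with $e^{iv\cdot(x-y)}$ has operator $M_v^*ZM_v$. Therefore
$$B-b(0)I=-\sum_{j,k}\int\hat b(v)\,v_jv_k\int_0^1(1-s)\,M_{sv}^*N_{jk}M_{sv}\,ds\,dv .$$
As $\|M_{sv}\|^2\le m(|v|)$, this proves (6), and Lemma 1 gives the second assertion. If $b$ is a taper, then (5) and Jensen's inequality give
$$Q_{bK}(\mu)\ge Q_K(\mu)\int\frac{\hat b(v)}{m(|v|)}\,dv\ge\frac{Q_K(\mu)}{\kappa(b)}.\qquad\square$$

*Proof of Lemma 5.* For a finitely supported $\mu$, the function $\varphi(v)=t(v)Q_K(M_v\mu)$ is continuous and nonnegative, and its integral is $Q_{KT}(\mu)$. Its Fourier transform is supported in the closure of $\operatorname{supp}T+(D-D)$, a bounded set that does not depend on $\mu$. Hence $\varphi=\varphi*k$ for a fixed Schwartz function $k$, and
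$$t(v)\,Q_K(M_v\mu)\le\sup|k|\cdot Q_{KT}(\mu)\le C\,Q_K(\mu).$$
The even function $t$ is bounded away from zero near some pair of points $\pm v_0$, so $M_v$ is uniformly bounded near these points. Then $M_v=M_{v_0+v}M_{-v_0}$ is uniformly bounded for small $v$. Taking powers covers any bounded set of $v$. $\square$

*Proof of Lemma 6.* Let $g\ge0$ be the Green function of $-\Delta$ on the unit ball with pole at the centre. Let $\Omega(z)$ be the average of $e^{iy\cdot z}$ over the unit sphere. Green's representation formula, applied to $y\mapsto e^{iy\cdot z}$, gives
$$1-\Omega(z)=|z|^2\int_{|y|<1}e^{iy\cdot z}g(y)\,dy .$$
By isotropy, $T(z)=\int\Omega(|v|z)\,t(v)\,dv$. Hence $1-T(z)=|z|^2a(z)$, where
$$a(z)=\int_{\mathbb R^d}\int_{|y|<1}e^{i|v|y\cdot z}\,|v|^2t(v)g(y)\,dy\,dv .$$
This is the required representation by a positive measure.

Clearly $a(0)>0$. For $z\ne0$ we have $T(z)<1$, because $T$ has a spectral density, and so $a(z)>0$. Finally, $t(v)\le Ce^{-|v|^\beta}$ for some $\beta\in(4/5,1)$. Derivatives of $a$ of order $k$ are therefore bounded by
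$$C\int|v|^{k+2}e^{-|v|^\beta}dv\le C^{k+1}(k!)^{1/\beta},$$
and $1/\beta<5/4$. $\square$
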